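# Limits of Sharing Pattern Submodels for Prediction with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

When inputs are missing at test time, the best linear predictor changes with the missingness pattern. Sharing pattern submodels (SPSM) describe all of these predictors by one main model and a sparse specialization per pattern. This is known to be exact when the precision matrix is suitably sparse. We determine how much can be shared when it is only well conditioned.

Consider linear-Gaussian systems with $d$ covariates missing completely at random, signal variance at most one and condition number at most $\kappa>1$, and let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We prove three results.

1. One main model with no specialization attains excess risk at most $\rho^2$ under every pattern. In the worst case, any smaller risk takes $\Omega(d)$ specialized coefficients for almost every pattern.
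2. Let patterns miss at most $r$ covariates, and let each submodel be a linear combination of several shared main models. If $\rho^{2D+2}<\varepsilon<\rho^{2D}$ for an integer $D\ge1$, the worst-case number of main models needed for excess risk $\varepsilon$ is $\Theta(\min\{d,r^D\})$.
3. A list of at most $(2e\kappa/\varepsilon)^r$ submodels attains excess risk $\varepsilon$ under all such patterns, in any dimension. For fixed $r$ and $\varepsilon$, the order $\kappa^r$ is optimal.

The constants in the first two results depend on $\kappa$ and $\varepsilon$. All results concern approximation when the distribution is known.

## 1 Introduction

A prediction model in deployment rarely receives all of its inputs. Clinics order different tests, and the coefficient that a measurement deserves depends on which others are available. *Pattern submodels* address this with one predictor per missingness pattern (Marshall et al., 2002; Fletcher Mercaldo and Blume, 2020). With $k$ patterns and $d$ covariates, this gives up to $kd$ coefficients, which are hard to estimate and to inspect.

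Stempfle, Panahi and Johansson (2023) shorten the description with *sharing pattern submodels* (SPSM). Every pattern starts from a common main model and changes a few coefficients. They show that, for Gaussian covariates, a coefficient needs no change if its covariate has no missing neighbor in the precision graph. They also study empirically how accuracy trades off against the length of the description. Their sparsity guarantee says nothing about a dense precision matrix, however well conditioned. One may hope that, in that case, a few specializations still recover most of the attainable accuracy.

We show that this hope fails, and we locate the accuracy at which it does. For condition number $\kappa$, the worst-case excess risk of the best fully shared model is exactly
$$
\rho^2,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
Specializing $o(d)$ coefficients per pattern does not lower this value.

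Sharing remains possible below $\rho^2$, but it requires more than one main model. If at most $r$ covariates are missing at a time, the number of main models required is bounded independently of $d$ and $k$. In high dimension it grows as an integer power of $r$, and the power increases by one each time the tolerated risk passes a power of $\rho^2$. For $\kappa=9$, one main model gives excess risk $1/4$. Risks strictly between $1/16$ and $1/4$ take $\Theta(r)$ main models, those strictly between $1/64$ and $1/16$ take $\Theta(r^2)$, and so on.

We define the models in Section 3 and state the bounds in Section 4. Section 5 describes the systems that attain them. Full proofs are in Appendix A.

## 2 Prediction under Missingness Patterns

We identify a pattern $m\subseteq[d]$ with its set of missing covariates. The matrix $P_m$ sets the coordinates in $m$ to zero. We write $|x|$ for the Euclidean norm of a vector and $\|x\|_\Sigma^2=x^\top\Sigma x$. Throughout, $\kappa>1$, $0<\varepsilon<1$, and $r\ge1$ is an integer.

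**Condition 1 ($\kappa$-system).** The covariates are $X\sim\mathcal N(0,\Sigma)$, where the extreme eigenvalues of $\Sigma$ satisfy $0<\lambda_{\max}\le\kappa\lambda_{\min}$. The outcome is $Y=\theta^\top X+\xi$, with independent centered Gaussian noise $\xi$ and $\|\theta\|_\Sigma\le1$. The pattern $M$ is independent of $(X,Y)$.

Non-zero means and pattern-specific shifts of $Y$ can be absorbed by pattern-specific intercepts, which SPSM leaves unpenalized, so we omit them. Stempfle et al. also allow $M$ to depend on $X$. Our lower bounds apply to that larger class, while our upper bounds use independence.

Under pattern $m$, the Bayes-optimal predictor is $\beta_m^{*\top}X$, where $\beta_m^*$ minimizes $\|\theta-\beta\|_\Sigma$ among vectors that vanish on $m$. Any vector $\beta\in\mathbb R^d$ can be used under $m$ by dropping the missing terms. Its excess squared risk is
$$
\mathcal E_m(\beta)=\|P_m\beta-\beta_m^*\|_\Sigma^2 .
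$$
We say that $\beta$ *serves* $m$ if $\mathcal E_m(\beta)\le\varepsilon$. The overall excess risk of a set of submodels is the average of their excess risks over the law of $M$.

### 2.1 Sharing Pattern Submodels

SPSM uses the coefficients $\hat\theta+\Delta_m$ under pattern $m$, and penalizes $\|\Delta_m\|_1$ to keep the specializations sparse. We place no restriction on how $\hat\theta$ and $\Delta_m$ are found. Our lower bounds therefore hold for every penalty and sample size.

## 3 Sharing Several Main Models

An *$(L,s)$-sharing model* for a family of patterns has coefficients
$$
\beta_m=\sum_{i=1}^L a_{m,i}\,\theta^{(i)}+\Delta_m. \tag{1}
$$
The main models $\theta^{(1)},\dots,\theta^{(L)}\in\mathbb R^d$ are common to all patterns, and the weights $a_{m,i}$ are arbitrary. The specializations $\Delta_m$ have at most $s$ non-zero entries on average over the family. SPSM is the case $L=1$, $a_{m,1}=1$. For $k$ patterns, (1) has at most $Ld+k(L+s)$ non-zero parameters.

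**Number of main models.** Let $L(d,r,\kappa,\varepsilon)$ be the least $L$ such that every $\kappa$-system with $d$ covariates has an $(L,0)$-sharing model serving all patterns with $|m|\le r$. The main models may depend on the system. Trivially, $L(d,r,\kappa,\varepsilon)\le d$.

**Number of distinct submodels.** A stricter form of sharing lets each pattern pick one vector from a list. Let $N(d,r,\kappa,\varepsilon)$ be the least $N$ such that every $\kappa$-system with $d$ covariates has a list of $N$ vectors in which every pattern with $|m|\le r$ finds one that serves it. Then $L\le N$.

When the argument $d$ is omitted, we mean the supremum over $d$.

## 4 Limits of Sharing Models

### 4.1 When is One Main Model Enough?

**Proposition 1 (Full sharing).** *In every $\kappa$-system, the vector*
$$
\bar\theta=\frac{1-\rho^2}{2}\Big(\theta+\frac{\Sigma\theta}{\sqrt\kappa\,\lambda_{\min}}\Big)
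$$
*satisfies $\mathcal E_m(\bar\theta)\le\rho^2$ for all $m\subseteq[d]$.*

This model mixes the complete-data coefficients $\theta$ with the marginal covariances $\Sigma\theta=\operatorname{Cov}(X,Y)$. Sparse specialization cannot improve on its guarantee.

**Theorem 1 (Sparse specialization).** *Let $\varepsilon<\rho^2$. There are $c,r_0>0$, depending only on $\kappa$ and $\varepsilon$, for which the following holds. For all $r\ge r_0$ and $d\ge4r$, there are a $\kappa$-system with $d$ covariates and a family of patterns, each missing at most $r$ covariates, such that for every $\hat\theta\in\mathbb R^d$, at most a fraction $2^{-cr}$ of the patterns can be served by changing at most $cd$ entries of $\hat\theta$.*

In this system, an SPSM that serves even half of the $k$ patterns has $\Omega(kd)$ non-zero parameters once $r$ is large. This is the order needed without any sharing. For the uniform distribution on the family, every SPSM with at most $cd$ specialized coefficients in each pattern has overall excess risk at least $(1-2^{-cr})\varepsilon$. Here $\varepsilon$ can be arbitrarily close to $\rho^2$.

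### 4.2 How Many Main Models are Needed?

Our main result gives the number of main models up to a constant factor.

**Theorem 2 (Number of main models).** *Let $D\ge1$ be an integer and $\rho^{2D+2}<\varepsilon<\rho^{2D}$. There are $c,C>0$, depending only on $\kappa$ and $\varepsilon$, such that for all $d,r\ge1$,*
$$
c\min\{d,r^D\}\;\le\;L(d,r,\kappa,\varepsilon)\;\le\;\min\Big\{d,\ \frac{9\,(9r)^D}{(\sqrt\varepsilon-\rho^{D+1})^2}\Big\}.
$$
*Moreover, for $r\ge D$ and $d\ge Cr^D$, there are a $\kappa$-system with $d$ covariates and a family of patterns, each missing at most $r$ covariates, on which every $(L,s)$-sharing model with average excess risk at most $\varepsilon$ has*
$$
L\ge c\,r^D\qquad\text{or}\qquad s\ge c\,d/r^D .
$$

*Proof sketch.* The full proof is in Appendix A.4. We approximate $\beta_m^*$ by an iteration that alternates a fixed reflection with a sign flip determined by the mask. Each use of the mask multiplies the error by $\rho$. It also multiplies the effective dimension of the set of iterates, taken over all patterns, by $O(r)$. For the lower bound, we build a tree of covariates on which both factors are attained at every level. ∎

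The exponent is
$$
D=\left\lfloor \frac{\log(1/\varepsilon)}{2\log(1/\rho)}\right\rfloor,
$$
which is close to $\frac14\sqrt\kappa\log(1/\varepsilon)$ for large $\kappa$. Hence $o(d)$ main models always suffice precisely when $r=o(d^{1/D})$. The second part of the theorem shows that, as $d\to\infty$, adding $o(d)$ specializations per pattern does not lower the exponent.

### 4.3 Distinct Submodels and Large Condition Numbers

**Theorem 3 (Lists of submodels).**

*(a) For all $d,r,\kappa,\varepsilon$, we have $N(d,r,\kappa,\varepsilon)\le(2e\kappa/\varepsilon)^r$.*

*(b) For fixed $\kappa$ and $\varepsilon<\rho^2$, we have $N(r,\kappa,\varepsilon)=2^{\Theta(r)}$ as $r\to\infty$.*

*(c) For fixed $r$ and $\varepsilon$, both $L(r,\kappa,\varepsilon)$ and $N(r,\kappa,\varepsilon)$ are $\Theta(\kappa^r)$ as $\kappa\to\infty$.*

The proof is in Appendix A.6. For fixed $r$ there are on the order of $d^r$ patterns, but by (a) the number of submodels they need does not grow with $d$. Part (b) and Theorem 2 show that combining shared models is exponentially more economical than selecting one of them. Part (c) shows that no dimension-free bound holds without a bound on $\kappa$.

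The powers of $r$ above the first come from structure in the patterns, which is the setting SPSM was designed for. They disappear when covariates go missing independently.

**Proposition 2 (Independent missingness).** *In a $\kappa$-system, suppose that the events $\{j\in M\}$ are independent and that $\mathbb E|M|\le r$. Then some $(L,0)$-sharing model with $L\le1+r\kappa/\varepsilon$ has overall excess risk at most $\varepsilon$.*

### 4.4 Consequences for Other Methods

Table 1 collects the worst-case requirements. The bound for full sharing covers every linear model fitted after imputation by constants. The lower bound for lists covers finitely adaptive regression (Bertsimas et al., 2021), which groups patterns and fits one model per group.

| Form of sharing | Worst-case requirement |
|---|---|
| One model, no specialization | Cannot reach $\varepsilon$ |
| One model with sparse specializations (SPSM) | $\Theta(d)$ coefficients per pattern |
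| A list of submodels | $2^{\Theta(r)}$ submodels |
| Linear combinations of main models | $\Theta(r^D)$ main models |

*Table 1: Requirements for fixed $\kappa$ and $\rho^{2D+2}<\varepsilon<\rho^{2D}$ with $D\ge1$, when $r$ is large and $d$ is large relative to $r$.*

## 5 Examples

The lower bounds use two systems. In both, each pattern has a covariate that is valuable under that pattern and has coefficient zero under the others.

### 5.1 The Hadamard Tree

Let $q\ge2$ be a power of two. Let $h_0,\dots,h_{q-1}$ be an orthonormal basis of $\mathbb R^q$ with entries $\pm q^{-1/2}$ and with $h_0$ positive, such as the normalized rows of Sylvester's Hadamard matrix. For $a\ge1$, exactly half of the entries of $h_a$ are negative.

**Covariates.** The nodes of the tree are the words of length at most $D$ over $\{1,\dots,q-1\}$. A node $w$ of length less than $D$ carries $q$ covariates $X_w\in\mathbb R^q$, and we define
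$$
U_w=h_0^\top X_w,\qquad V_{wa}=h_a^\top X_w\quad(1\le a<q).
$$
A leaf $\ell$ carries a single covariate $U_\ell$. The variable $U_\emptyset$ and the pairs $(V_w,U_w)$, $w\neq\emptyset$, are the coordinates of $X$ in an orthonormal basis. We take $U_\emptyset$ and these pairs to be mutually independent centered Gaussians, with
$$
\operatorname{Var}U_\emptyset=1-\rho^2,\qquad
\operatorname{Cov}\begin{pmatrix}V_w\\U_w\end{pmatrix}=\begin{pmatrix}1+\rho^2&2\rho\\2\rho&1+\rho^2\end{pmatrix}.
$$
The signal is $\theta^\top X=U_\emptyset/\sqrt{1-\rho^2}$. The eigenvalues of $\Sigma$ are $(1\pm\rho)^2$ and $1-\rho^2$, so the condition number is $\kappa$. There are $1+2\sum_{i=1}^D(q-1)^i\le2q^D$ covariates.

**Patterns.** For a leaf $\ell=a_1\cdots a_D$, let $w_i=a_1\cdots a_i$. At each node $w_i$ with $0\le i<D$, the pattern $m_\ell$ removes the covariates on which $h_{a_{i+1}}$ is negative. This gives $(q-1)^D$ patterns, each missing $Dq/2$ covariates.

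With complete data, only the root matters. Under $m_\ell$, the signal is seen only through $U_\emptyset+V_{w_1}$. The child $w_1$ helps to remove $V_{w_1}$, but it is in turn seen only through $U_{w_1}+V_{w_2}$. This continues down to the leaf, whose covariate lowers the risk by exactly $\rho^{2D}$ (Lemma 4).

### 5.2 The Sum Tree

Fix $0<\eta\le1$ and an integer $b\ge1$. Every word $w$ of length $1,\dots,r$ over $\{1,\dots,b\}$ carries one covariate $X_w$, and the root carries $X_\emptyset=Y$. Each word $\ell$ of length $r$ has one further child, which carries a covariate $Z_\ell$. The joint density is proportional to $e^{-H/2}$, where
$$
H=Y^2+\eta|X|^2+\frac1\eta\sum_{|w|<r}\Big(X_w-\sum_{a=1}^bX_{wa}\Big)^2+\frac1\eta\sum_{|\ell|=r}(X_\ell-Z_\ell)^2. \tag{2}
$$
Here $X$ collects all covariates, including the $Z_\ell$. Each node is thus approximately the sum of its children. The pattern $m_\ell$ removes the $r$ covariates $X_w$ indexed by the non-empty prefixes of $\ell$.

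## 6 Related Work

*Prediction with missing values.* The closest result is Proposition 2 of Stempfle et al. (2023), which derives sparse specializations from zeros of the precision matrix. Theorem 1 shows that it has no approximate counterpart, below $\rho^2$, based on conditioning alone. Sparse specialization can still be the better description of a particular system. In the Hadamard tree, the exact specializations for the patterns $m_\ell$ have at most $Dq/2+1$ non-zero entries.

Le Morvan et al. (2020) approximate the optimal submodels by a Neumann series. Their Proposition 3.1 has a factor $(1-\lambda_{\min})^{2t}$ after $t$ steps, when $\lambda_{\max}<1$, and their network shares $d\times d$ matrices. Bertsimas et al. (2021) propose coefficients that are affine or piecewise constant in the mask. Ayme et al. (2022) give minimax rates for pattern-by-pattern regression, and Ayme et al. (2023) bound the bias of zero imputation through ridge regression. Recent work on pooling information across patterns studies estimation (Risebrow and Berrett, 2026; Yu et al., 2026). We know of no earlier matching bounds on the number of shared models, even for a fixed condition number.

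*Multitask regression.* Sparse deviations from a common vector are studied by Gross and Tibshirani (2016), Ollier and Viallon (2017) and Li and Li (2026). The low-rank plus sparse form (1) appears in Chen et al. (2012). These works assume such structure and estimate under it. We ask how much of it missingness produces by itself.

*Techniques.* The iteration in Lemma 1 is of the type introduced by Peaceman and Rachford (1955). Eyre and Milton (1999) use such an iteration, with the same rate $\rho$, for composite materials. We apply it after the dilation of Halmos (1950). The chain along one branch of the Hadamard tree resembles the tridiagonal examples behind lower bounds for gradient methods (Nesterov, 2004). Selecting a branch by a Hadamard sign pattern is the idea behind the algorithm of Bernstein and Vazirani (1997). Lemma 2 ends with the classical width of an ellipsoid (Pinkus, 1985), and Lemma 3 adapts the standard trace bound on the rank of a perturbed identity matrix (Alon, 2009). Theorem 3(a) is a bounded search tree argument in the spirit of representative families (Monien, 1985).

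## 7 Conclusion

We have determined how far submodels can be shared in well-conditioned linear-Gaussian systems with missingness completely at random. One main model reaches excess risk $\rho^2$, and sparse specialization does not improve this guarantee. Between $\rho^{2D+2}$ and $\rho^{2D}$, the number of main models needed is of order $\min\{d,r^D\}$.

At a breakpoint $\varepsilon=\rho^{2D}$ with $D\ge2$, our results only place this number between the two neighboring orders. We have not optimized the dependence of the constants on $\kappa$ and $\varepsilon$. A further direction is to estimate the main models from incomplete data.

## A Technical appendix

### A.1 An expansion of the optimal submodels

Multiplying all covariates by one scalar, and dividing all coefficients by it, changes no risk. In this subsection we therefore assume $\lambda_{\min}=(1-\rho)^2$. Since $\sqrt\kappa=(1+\rho)/(1-\rho)$, this gives $\lambda_{\max}\le(1+\rho)^2$. Hence
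$$
\Sigma=(1+\rho^2)I+2\rho A
$$
for a symmetric $A$ of operator norm at most one. On $\mathbb R^{2d}$, define
$$
W=\begin{pmatrix}A&(I-A^2)^{1/2}\\(I-A^2)^{1/2}&-A\end{pmatrix},\qquad T=I+\rho W.
$$
The matrix $W$ is symmetric and $W^2=I$. Thus $T^2=(1+\rho^2)I+2\rho W$ has upper left block $\Sigma$.

Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^{2d}$, so that $|T\beta|=\|\beta\|_\Sigma$ for $\beta\in\mathbb R^d$. Extend $P_m$ by zero on the last $d$ coordinates, and write $\mathcal E_m(z)=\mathcal E_m(P_mz)$ for $z\in\mathbb R^{2d}$. Put
$$
R_m=2P_m-I,\qquad g=T\theta.
$$
Then $R_m$ is orthogonal and $|g|\le1$.

**Lemma 1.** *Let $D\ge0$ and $z_m=\sum_{t=0}^D(-\rho WR_m)^tg$. For every $z\in\mathbb R^{2d}$,*
$$
\sqrt{\mathcal E_m(z)}\le\rho^{D+1}+2|z-z_m| .
$$

*Proof.* Let $\Pi_m$ be the orthogonal projection onto the range of $TP_m$. By the definition of $\beta_m^*$, we have $T\beta_m^*=\Pi_mg$. Therefore
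$$
\sqrt{\mathcal E_m(z)}=|\Pi_m(g-TP_mz)|. \tag{3}
$$
Direct expansion gives
$$
TP_m+(I-\rho W)(I-P_m)=I+\rho WR_m .
$$
Apply both sides to $z_m$. The right side telescopes to $g-(-\rho WR_m)^{D+1}g$, so
$$
g-TP_mz_m=(I-\rho W)(I-P_m)z_m+(-\rho WR_m)^{D+1}g .
$$
The first term on the right is annihilated by $\Pi_m$, because
$$
P_mT(I-\rho W)(I-P_m)=(1-\rho^2)P_m(I-P_m)=0.
$$
The second has norm at most $\rho^{D+1}$. The claim follows from (3), since $TP_m$ has operator norm at most $2$. ∎

**Proof of Proposition 1.** Take $D=0$ and $z=g$ in Lemma 1. The first $d$ coordinates of $g$ are
$$
(I+\rho A)\theta=\tfrac12\big((1-\rho^2)\theta+\Sigma\theta\big).
$$
This equals $\bar\theta$, since $\sqrt\kappa\lambda_{\min}=1-\rho^2$ in our scaling. The formula for $\bar\theta$ is preserved when the scaling is undone. ∎

### A.2 The dimension of the set of iterates

**Lemma 2.** *For every $L\ge0$, there is a subspace of dimension at most $L$ that lies within distance*
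$$
\frac{3\,(9r)^{D/2}}{2\sqrt{L+1}}
$$
*of every vector $z_m$ from Lemma 1 with $|m|\le r$.*

*Proof.* Say that a set of vectors has *size at most $h$* if it is contained in $\{Gy:|y|\le1\}$ for some matrix $G$ of Frobenius norm at most $h$. We use three rules.

1. Orthogonal maps preserve size, and multiplication by a scalar $a$ multiplies it by $|a|$.

2. The sum of two sets of sizes at most $h_1,h_2>0$ has size at most $h_1+h_2$. To see this, let $p_i=h_i/(h_1+h_2)$ and write
$$
G_1y_1+G_2y_2=\big[\,G_1/\sqrt{p_1}\ \ \ G_2/\sqrt{p_2}\,\big]\begin{pmatrix}\sqrt{p_1}\,y_1\\ \sqrt{p_2}\,y_2\end{pmatrix}.
$$
The vector has norm at most one, and the matrix has Frobenius norm at most $h_1+h_2$.

3. Take a set of size at most $h$. Form all vectors obtained from its members by keeping at most $r$ coordinates and setting the others to zero. The resulting set has size at most $\sqrt r\,h$. Indeed, let $\gamma_j$ be the norm of row $j$ of $G$. Every member $x$ of the original set satisfies $|x_j|\le\gamma_j$. Each new vector is therefore of the form $\sqrt r\operatorname{diag}(\gamma)y$ with $|y|\le1$.

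Now $R_m=R_\emptyset-2Q_m$, where $R_\emptyset$ is a fixed orthogonal matrix and $Q_m$ keeps only the coordinates in $m$. By induction on $t$, the set $\{(WR_m)^tg:|m|\le r\}$ has size at most $(1+2\sqrt r)^t\le(3\sqrt r)^t$. So $\{z_m:|m|\le r\}$ has size at most
$$
h=\sum_{t=0}^D(3\sqrt r)^t\le\tfrac32(9r)^{D/2}.
$$
Let $G$ be a matrix witnessing this. Its $(L+1)$st singular value is at most $h/\sqrt{L+1}$, so the span of its first $L$ left singular vectors has the required property. ∎

### A.3 Private covariates

We say that patterns $m_1,\dots,m_k$ have *private covariates* $Z_1,\dots,Z_k$, with positive parameters $(\sigma,v,v_0)$, if the following hold.

1. Every $Z_\ell$ is observed under all $k$ patterns. The conditional covariance of $(Z_1,\dots,Z_k)$ given all remaining covariates is at least $v_0I$.
2. The conditional variance of $Z_\ell$ given the other covariates observed under $m_\ell$ is $v$.
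3. In $\beta^*_{m_\ell}$, the coefficient of $Z_\ell$ is $\pm\sigma/\sqrt v$, and that of $Z_{\ell'}$ is zero for $\ell'\ne\ell$.

To rule out sparse corrections, we *spread* each private covariate over $B\ge1$ coordinates. Append to $Z_\ell$ another $B-1$ centered Gaussians with the same variance, independent of each other and of everything else. Then rotate this block so that $Z_\ell$ is the sum of its $B$ coordinates divided by $\sqrt B$. All blocks are observed under all $k$ patterns.

Since $\operatorname{Var}Z_\ell\in[\lambda_{\min},\lambda_{\max}]$, the result is again a $\kappa$-system. For the same reason, we may increase the dimension of any system by appending independent covariates of variance $\lambda_{\min}$.

**Lemma 3.** *Spread the private covariates over $B$ coordinates each, and let $\varepsilon<\sigma^2$. Suppose that an $(L,s)$-sharing model for some $K\ge1$ of the $k$ patterns has average excess risk at most $\varepsilon$ on them. Then*
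$$
\sqrt{\frac LK}+\sqrt{\frac sB}\;\ge\;\tau:=\frac{\sigma-\sqrt\varepsilon}{\sigma+\sqrt{\varepsilon v/v_0}} .
$$

*Proof.* All sums run over the $K$ patterns. Let $\varepsilon_\ell$ be the excess risk under $m_\ell$. Let $y_\ell\in\mathbb R^{kB}$ be the part of $\beta_{m_\ell}$ on the spread blocks, and let $u_\ell$ be the normalized indicator vector of block $\ell$. By property 3,
$$
y_\ell=\pm(\sigma/\sqrt v)\,u_\ell+e_\ell,
$$
where $e_\ell$ is the error in the coefficients on these blocks.

The excess risk is the variance of $(P_{m_\ell}\beta_{m_\ell}-\beta^*_{m_\ell})^\top X$, and Gaussian conditioning can only lower a variance. We condition in two ways.

- Conditioning on all covariates outside the blocks gives $\varepsilon_\ell\ge v_0|e_\ell|^2$. This uses property 1 and $\operatorname{Var}Z_{\ell'}\ge v_0$ for the appended variables.
- In the coordinates before rotation, the error in the coefficient of $Z_\ell$ is $\langle e_\ell,u_\ell\rangle$. Conditioning on all other observed coordinates gives $\varepsilon_\ell\ge v\langle e_\ell,u_\ell\rangle^2$.

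By the inequalities of Jensen and Minkowski,
$$
\frac1K\sum_\ell|\langle u_\ell,y_\ell\rangle|\ge\frac{\sigma-\sqrt\varepsilon}{\sqrt v},\qquad
\Big(\frac1K\sum_\ell|y_\ell|^2\Big)^{1/2}\le\frac\sigma{\sqrt v}+\sqrt{\frac\varepsilon{v_0}} . \tag{4}
$$

Let $S$ be the projection onto the block coordinates that are specialized by at least one of the $K$ patterns. There are at most $Ks$ such coordinates, so $\sum_\ell|Su_\ell|^2\le Ks/B$.

By (1), the vectors $(I-S)y_\ell$ lie in a subspace of dimension at most $L$. Let $Q$ be the orthogonal projection onto it. The $u_\ell$ are orthonormal, so $\sum_\ell|Qu_\ell|^2\le L$.

Since $y_\ell=Q(I-S)y_\ell+Sy_\ell$,
$$
|\langle u_\ell,y_\ell\rangle|\le\big(|Qu_\ell|+|Su_\ell|\big)\,|y_\ell| .
$$
Averaging and applying Cauchy–Schwarz gives
$$
\frac1K\sum_\ell|\langle u_\ell,y_\ell\rangle|\le\Big(\sqrt{\frac LK}+\sqrt{\frac sB}\Big)\Big(\frac1K\sum_\ell|y_\ell|^2\Big)^{1/2}.
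$$
Together with (4), this proves the lemma. ∎

**Lemma 4.** *In the Hadamard tree of depth $D\ge1$, the leaf covariates $U_\ell$ are private covariates for the patterns $m_\ell$, with*
$$
\sigma=\rho^D,\qquad v=1-\rho^2,\qquad v_0=(1-\rho)^2.
$$

*Proof.* Property 1 holds because leaves are never missing and $\Sigma\succeq(1-\rho)^2I$.

Fix a leaf $\ell=a_1\cdots a_D$ with prefixes $w_0,\dots,w_D$. Call $U_\emptyset$ and $V_{w_i},U_{w_i}$ for $1\le i\le D$ the *path variables*. At the node $w_i$ with $i<D$, the vector $h_0+h_{a_{i+1}}$ is supported on the observed covariates, and $h_0-h_{a_{i+1}}$ on the missing ones. So the variables
$$
F_i=\frac{U_{w_i}+V_{w_{i+1}}}{\sqrt2},\qquad 0\le i<D,
$$
are linear combinations of observed covariates.

Consider a coefficient vector that is supported on the observed covariates and is orthogonal, in the Euclidean sense, to the coefficient vectors of $F_0,\dots,F_{D-1},U_\ell$. At each $w_i$ with $i<D$, it is orthogonal to both $h_0\pm h_{a_{i+1}}$. The corresponding linear combination therefore involves no path variable, and is independent of the path variables and $Y$. Consequently, the regression of $Y$ on the observed covariates is its regression on $F_0,\dots,F_{D-1},U_\ell$. Likewise, the regression of $U_\ell$ on the other observed covariates is its regression on $F_0,\dots,F_{D-1}$. In particular, all other leaves have coefficient zero.

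The variances are $\operatorname{Var}F_0=1$ and $\operatorname{Var}F_i=\operatorname{Var}U_\ell=1+\rho^2$ for $i\ge1$. The only non-zero covariances between distinct variables among $Y,F_0,\dots,F_{D-1},U_\ell$ are
$$
\operatorname{Cov}(Y,F_0)=\sqrt{\tfrac{1-\rho^2}2},\qquad
\operatorname{Cov}(F_{i-1},F_i)=\rho,\qquad
\operatorname{Cov}(F_{D-1},U_\ell)=\sqrt2\rho .
$$
Put $\zeta_0=F_0$ and $\zeta_i=F_i-\rho\zeta_{i-1}$. By induction, the $\zeta_i$ are uncorrelated with unit variance, and
$$
\operatorname{Cov}(Y,\zeta_i)=(-\rho)^i\sqrt{(1-\rho^2)/2}.
$$
The residual of $U_\ell$ given the $F_i$ is $\zeta=U_\ell-\sqrt2\rho\,\zeta_{D-1}$. It satisfies
$$
\operatorname{Var}\zeta=1-\rho^2,\qquad \operatorname{Cov}(Y,\zeta)=(-\rho)^D\sqrt{1-\rho^2}.
$$
The first identity is property 2. The coefficient of $U_\ell$ is $\operatorname{Cov}(Y,\zeta)/\operatorname{Var}\zeta=(-\rho)^D/\sqrt{1-\rho^2}$, which gives property 3. ∎

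For this system, the constant in Lemma 3 is
$$
\tau=\frac{\rho^D-\sqrt\varepsilon}{\rho^D+\kappa^{1/4}\sqrt\varepsilon}, \tag{5}
$$
which does not depend on $q$ or $B$.

### A.4 Proof of Theorem 2

*Upper bound.* Let
$$
L=\Big\lfloor \frac{9(9r)^D}{(\sqrt\varepsilon-\rho^{D+1})^2}\Big\rfloor.
$$
By Lemma 2, there is a subspace of dimension at most $L$ which contains, for each $|m|\le r$, a vector $z$ with $2|z-z_m|\le\sqrt\varepsilon-\rho^{D+1}$. By Lemma 1, this vector serves $m$. As main models, take the first $d$ coordinates of the vectors in a basis of the subspace.

*Lower bound.* Note that $D$ is determined by $\kappa$ and $\varepsilon$, and that $\tau>0$ in (5). Let
$$
x=\min\{2r/D,\ (d/2)^{1/D}\}.
$$
If $x<2$, then $\min\{d,r^D\}$ is bounded in terms of $D$. The claim then follows from $L(d,r,\kappa,\varepsilon)\ge1$, which holds because the zero vector does not serve $m=\emptyset$ when $\|\theta\|_\Sigma=1$.

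Otherwise, let $q$ be the largest power of two not exceeding $x$. The Hadamard tree of depth $D$ has at most $d$ covariates, and we pad it to dimension $d$. Its patterns miss at most $r$ covariates, and their number is
$$
k=(q-1)^D\ge(x/4)^D.
$$
Lemmas 3 and 4, with $K=k$, $B=1$ and $s=0$, give $L\ge\tau^2(x/4)^D\ge c\min\{d,r^D\}$.

*Sparse specializations.* Let $r\ge D$, and let $q$ be the largest power of two not exceeding $2r/D$. Then $k=(q-1)^D\ge(r/2D)^D$. Take $C=2(2/D)^D$, so that $d\ge Cr^D$ implies $d\ge2q^D$. Spread each leaf over
$$
B=\lfloor d/(2q^D)\rfloor\ge d/(4q^D)
$$
coordinates. The system has at most $2q^DB\le d$ covariates, and we pad it to dimension $d$. By Lemma 3, $L\ge\tau^2k/4$ or $s\ge\tau^2B/4$. This proves the last claim, after decreasing $c$ if necessary. ∎

### A.5 Proof of Theorem 1

Fix $\varepsilon'$ with $\varepsilon<\varepsilon'<\rho^2$. Let $\tau$ be given by (5) with $D=1$ and with $\varepsilon'$ in place of $\varepsilon$. Put
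$$
\delta=\tau^2/4,\qquad \alpha=\tfrac12(1-\varepsilon/\varepsilon'),
$$
and fix a power of two $q$ with $q-1\ge4^{1/\alpha}/\delta$. Let $r_0=q$. For $r\ge r_0$ and $d\ge4r$, set
$$
n=\lfloor2r/q\rfloor\ge r/q,\qquad B=\lfloor d/(2nq)\rfloor\ge1.
$$
Then $d\le4nqB$.

*One copy.* Take the Hadamard tree of depth one, with each leaf spread over $B$ coordinates. It has at most $2qB$ covariates. Given a coefficient vector, call one of the $q-1$ patterns *good* if changing at most $\delta B$ entries of the vector can bring the excess risk under that pattern to at most $\varepsilon'$.

If there are $K\ge1$ good patterns, Lemma 3 with $L=1$ and $s=\delta B$ gives $K^{-1/2}+\tau/2\ge\tau$. Hence $K\le1/\delta$. For every vector, the good patterns thus form a fraction at most $4^{-1/\alpha}$.

*Many copies.* Take $n$ independent copies, and let the signal be the sum of their signals divided by $\sqrt n$. Pad to dimension $d$. This is a $\kappa$-system. The family consists of all $(q-1)^n$ choices $(\ell_1,\dots,\ell_n)$ of one pattern per copy, each of which misses $nq/2\le r$ covariates. If $\beta^{(i)}$ denotes the part of $\beta$ on copy $i$, independence gives
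$$
\mathcal E_{(\ell_1,\dots,\ell_n)}(\beta)\ge\frac1n\sum_{i=1}^n\mathcal E_{m_{\ell_i}}\big(\sqrt n\,\beta^{(i)}\big),
$$
where the risks on the right are those of a single copy.

Let $c=\alpha\delta/(4q)$, so that $cd\le\alpha n\delta B$. Fix $\hat\theta$. Suppose that a pattern is served by a vector $\beta$ which differs from $\hat\theta$ in at most $cd$ entries. At most $(\varepsilon/\varepsilon')n=(1-2\alpha)n$ copies have excess risk above $\varepsilon'$, and at most $\alpha n$ copies have more than $\delta B$ changed entries. So for at least $\alpha n$ indices $i$, the pattern $\ell_i$ is good for $\sqrt n\,\hat\theta^{(i)}$.

For a uniformly random pattern the $\ell_i$ are independent. By a union bound over sets of indices, this event has probability at most
$$
2^n\big(4^{-1/\alpha}\big)^{\alpha n}=2^{-n}\le2^{-r/q}\le2^{-cr}.\qquad∎
$$

### A.6 Proof of Theorem 3

**Lemma 5.** *If $J\subseteq m$, then $|\beta_J^*|^2\le1/\lambda_{\min}$ and*
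$$
\mathcal E_m(\beta_J^*)\le\lambda_{\max}\sum_{j\in m\setminus J}(\beta_J^*)_j^2 .
$$

*Proof.* In the inner product defined by $\Sigma$, the vector $\beta_J^*$ is a projection of $\theta$. So $\|\beta_J^*\|_\Sigma\le1$, which gives the first claim.

The vectors vanishing on $m$ form a subspace of those vanishing on $J$. Hence $\beta_m^*$ is also the projection of $\beta_J^*$ onto the smaller subspace. This subspace contains $P_m\beta_J^*$, so
$$
\|P_m\beta_J^*-\beta_m^*\|_\Sigma\le\|P_m\beta_J^*-\beta_J^*\|_\Sigma.
$$
The second claim follows. ∎

**Part (a).** Put $\delta=\varepsilon/\kappa$. For each set $J$, fix an ordering of $[d]\setminus J$ by decreasing $|(\beta_J^*)_j|$. A *step of size $i\ge1$* from $J$ adds $i$ elements chosen among the first $\lfloor i/\delta\rfloor$ in this ordering. There are at most $(e/\delta)^i$ such steps.

The list consists of the vectors $\beta_J^*$ for all $J$ with $|J|\le r$ that can be reached from $\emptyset$ by steps. An integer $n\ge1$ has $2^{n-1}$ representations as an ordered sum of positive integers. So the length of the list is at most
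$$
1+\sum_{n=1}^r2^{n-1}(e/\delta)^n\le(2e/\delta)^r.
$$

Given $|m|\le r$, choose a maximal reachable set $J\subseteq m$. We claim that $\beta_J^*$ serves $m$. Let $n_t$ be the number of elements of $m$ among the first $t$ in the ordering for $J$. Then $n_t\le\delta t$ for every $t$, since otherwise adding these $n_t$ elements would be a step, contradicting maximality.

Let $\omega_1\ge\omega_2\ge\cdots$ be the values $\lambda_{\min}(\beta_J^*)_j^2$ in this ordering, followed by a zero. Their sum is at most one by Lemma 5. Summation by parts gives
$$
\lambda_{\min}\sum_{j\in m\setminus J}(\beta_J^*)_j^2=\sum_t(\omega_t-\omega_{t+1})\,n_t\le\delta\sum_t(\omega_t-\omega_{t+1})\,t=\delta\sum_t\omega_t\le\delta .
$$
By Lemma 5, $\mathcal E_m(\beta_J^*)\le\kappa\delta=\varepsilon$.

**Part (b).** The upper bound is part (a). In the system of Theorem 1, each vector serves at most a fraction $2^{-cr}$ of the patterns. Hence $N(r,\kappa,\varepsilon)\ge2^{cr}$ for $r\ge r_0$.

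**Part (c).** By part (a) and $L\le N$, it suffices to prove the lower bound for $L$. We use the sum tree.

In the last two sums of (2), each square involves at most $b+1$ variables, and each variable appears in at most two squares. The eigenvalues of the joint precision matrix therefore lie between $\eta$ and $1+2(b+1)/\eta\le5b/\eta$. As $\Sigma$ is a principal submatrix of the joint covariance, its condition number is at most $5b/\eta^2$. Since $H\ge Y^2+\eta|X|^2$, we also have $\operatorname{Var}Y\le1$. The sum tree is thus a $\kappa$-system for $b=\lfloor\eta^2\kappa/5\rfloor$, provided $b\ge1$.

We check that the $Z_\ell$ are private covariates. Given all other variables, they are independent with variance $v_0=(\eta+1/\eta)^{-1}$, which gives property 1. For $\ell'\ne\ell$, the covariate $Z_{\ell'}$ shares no square in (2) with $Y$ or with a covariate missing under $m_\ell$. Its coefficient under $m_\ell$ is therefore zero.

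Let $x_0=Y,\ x_1,\dots,x_r,\ x_{r+1}=Z_\ell$ be the variables along the path to $Z_\ell$. Given all covariates off this path, their precision form is
$$
x_0^2+\eta\sum_{i=1}^{r+1}x_i^2+\frac1\eta\sum_{i=1}^{r+1}(x_i-x_{i-1})^2 .
$$
The corresponding covariance matrix $\Gamma$ depends only on $r$ and $\eta$. Properties 2 and 3 hold with
$$
v=\Gamma_{r+1,r+1},\qquad \sigma^2=\Gamma_{0,r+1}^2/\Gamma_{r+1,r+1}.
$$
In the coordinates $y_0=x_0$ and $y_i=(x_i-x_{i-1})/\sqrt\eta$, the precision matrix tends to the identity as $\eta\to0$. Since $x_i=y_0+\sqrt\eta\,(y_1+\dots+y_i)$, every entry of $\Gamma$ tends to one, and so $\sigma\to1$.

Fix $\eta=\eta(r,\varepsilon)$ with $\sigma^2>\varepsilon$. The constant $\tau>0$ in Lemma 3 then depends only on $r$ and $\varepsilon$. There are $b^r$ patterns, so Lemma 3 with $B=1$ and $s=0$ gives
$$
L(r,\kappa,\varepsilon)\ge\tau^2\big\lfloor\eta^2\kappa/5\big\rfloor^r .\qquad∎
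$$

### A.7 Proof of Proposition 2

Let $p_j=\mathbb P(j\in M)$ and $S=\{j:p_j\ge\varepsilon/\kappa\}$. Since $\sum_jp_j\le r$, we have $|S|\le r\kappa/\varepsilon$. Under pattern $m$, use the coefficients $\beta^*_{m\cap S}$.

The normal equations say that $\Sigma(\theta-\beta_J^*)$ is supported on $J$. All of these coefficient vectors therefore lie in the span of $\theta$ and the columns of $\Sigma^{-1}$ indexed by $S$. This span has dimension at most $1+|S|$.

Condition on $M\cap S=J$. By independence and Lemma 5, the expected excess risk is at most
$$
\lambda_{\max}\sum_{j\notin S}p_j(\beta_J^*)_j^2\le\lambda_{\max}\cdot\frac{\varepsilon}{\kappa}\cdot\frac1{\lambda_{\min}}\le\varepsilon .
$$
Averaging over $J$ completes the proof. ∎
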